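# SIMULATING XY AND HEISENBERG FERROMAGNETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an exact generator for $n$ unit vectors in the plane or in three-space that attract each other with arbitrary nonnegative couplings. These are the classical XY and Heisenberg ferromagnets. In the real-number model of computation, the expected time is bounded by a polynomial in $n$, uniformly over all graphs, couplings and temperatures. No Bessel function is evaluated.

**Keywords and phrases.** Random variate generation. Von Mises–Fisher distribution. Bessel distribution. XY model. Heisenberg model. Stable polynomials. Expected time analysis.

**2020 Mathematics Subject Classifications:** Primary 65C10. Secondary 68W20, 82B20, 60J10.

## Introduction

Random unit vectors $s_1,\dots,s_n$ in $\mathbb R^N$, called spins, have the ferromagnetic distribution $\mu_J$ with couplings $J_{uv}\ge0$ if their density with respect to $n$ independent uniform unit vectors is

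$$\frac{e^{-H_J(s)}}{Z(J)},\qquad H_J(s)\stackrel{\rm def}{=}\sum_{u<v}J_{uv}(1-s_u\cdot s_v)=\frac12\sum_{u<v}J_{uv}|s_u-s_v|^2 .$$

The cases $N=1,2,3$ are the Ising, XY and Heisenberg models. The graph and the temperature are absorbed in $J$. An external field, that is, a factor $\exp(\sum_v\kappa_v\,s_v\cdot\mathbf e)$ with $\kappa_v\ge0$ and $|\mathbf e|=1$, needs no separate treatment. One adds a spin $s_0$ with $J_{0v}=\kappa_v$, and afterwards applies to all spins a reflection that takes $s_0$ to $\mathbf e$.

A single spin in a field has the von Mises–Fisher distribution, for which uniformly fast generators are known (Best and Fisher, 1979; see Power, 2026, for all $N$). For many spins and $N=1$, Jerrum and Sinclair (1993) approximated $Z(J)$ in polynomial time, and Randall and Wilson (1999) derived a sampler. For exact sampling, see Feng, Guo and Wang (2023).

Much less is known for $N=2,3$. Local dynamics mix rapidly at high temperature (Bauerschmidt and Bodineau, 2019), but can be metastable at low temperature, even on a cycle (Cosco and Shapira, 2021). The cluster method of Wolff (1989) comes without a general time bound. Bravyi and Gosset (2017) approximate the normalizing constant of the quantum XY ferromagnet, but their method neither produces classical spins nor covers the Heisenberg interaction. We know of no earlier polynomial time generator, even an approximate one, that covers all graphs and temperatures for $N=2$ or $N=3$. We prove the following.

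**THEOREM 1.** *Let $N\in\{2,3\}$. There is an algorithm that, given any couplings $J_{uv}\ge0$, returns a sample with distribution exactly $\mu_J$ in expected time $n^{O(1)}$. The bound does not depend on $J$.*

Throughout, arithmetic on reals, comparisons, square roots, exponentials, logarithms, trigonometric functions and uniform variates have unit cost. The exponent in our bound is very large, and we make no claim of practical speed. The case $N\ge4$ is not covered.

The starting point is a von Mises generator of Yuan and Kalbfleisch (2000), which Devroye (2002) made uniformly fast. It draws a Bessel variate, then a beta variate for $\cos^2\theta$, and finally two signs. The Bessel variate is the common value of two Poisson variates that are conditioned to be equal. We show that these three steps survive on every graph, with the Bessel variate replaced by a random balanced flow. The Heisenberg model needs one more beta variate per vertex. The flow itself is drawn from a product of two weights that have stable generating polynomials.

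## Main properties

A real polynomial is *stable* if it is identically zero, or has no zero with all variables in the open upper half-plane. A weight $p:\{0,1\}^L\to[0,\infty)$ is stable if its generating polynomial $\sum_\sigma p(\sigma)\prod_i x_i^{\sigma_i}$ is stable. The following facts are in Choe, Oxley, Sokal and Wagner (2004) and Borcea, Brändén and Liggett (2009).

**LEMMA 1 (STABLE POLYNOMIALS).**

(a) *Stability is preserved by products, differentiation, identification of variables, and setting a variable to zero. If $p$ is a stable weight, so is $\sigma\mapsto p(1-\sigma_1,\dots,1-\sigma_L)$.*

(b) *If $x$ has degree at most $k$, stability is preserved by polarization, which replaces each $x^j$ by $e_j(x_1,\dots,x_k)/\binom kj$. Here $e_j$ is the elementary symmetric polynomial.*

(c) *The homogeneous parts of a stable polynomial with nonnegative coefficients are stable. A quadratic form with nonnegative coefficients is stable if and only if its Hessian has at most one positive eigenvalue.*

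A weight is *$R$-smooth* if it is positive and changes by a factor of at most $R$ when one bit is flipped. For $0<\delta<1$, define

$$\tilde p(\sigma)=\sum_\tau\delta^{d(\sigma,\tau)}p(\tau),$$

where $d$ is Hamming distance.

**LEMMA 2.** *If $p$ is a nonzero stable weight, then $\tilde p\ge p$, and $\tilde p$ is stable and $(1/\delta)$-smooth.*

PROOF. Only stability needs an argument. If $P$ is the generating polynomial of $p$, that of $\tilde p$ is

$$\prod_i(1+\delta x_i)\cdot P\Big(\frac{\delta+x_1}{1+\delta x_1},\dots,\frac{\delta+x_L}{1+\delta x_L}\Big).$$

The fractional linear map preserves the upper half-plane because $1-\delta^2>0$. □

The pointwise product of two stable weights need not be stable, but smoothness gives it a Poincaré inequality. The signed transport argument in the next proof is adapted from the work of OpenAI (2026a, 2026b) on common bases of matroids and on contingency tables. We give it in full. Write $\sigma^i$ for $\sigma$ with bit $i$ flipped.

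**LEMMA 3.** *Let $p,q$ be stable $R$-smooth weights on $\{0,1\}^L$, and let $\pi$ be the distribution proportional to $w=pq$. For a real function $g$, put*

$$\mathcal E(g)=\sum_\sigma w(\sigma)\sum_i\big(g(\sigma^i)-g(\sigma)\big)^2 .$$

*Let $W_b$ be the total weight of the strings with first bit $b$, let $m_b$ be the conditional mean of $g$ on them, and let $W=W_0+W_1$. Then*

$$\frac{W_0W_1}{W}(m_0-m_1)^2\le LR^4\,\mathcal E(g)
\qquad\text{and}\qquad
W\,\mathbb V_\pi\{g\}\le L^2R^4\,\mathcal E(g).$$

PROOF. Number the bits $0,\dots,\ell$, where $\ell=L-1$. For a subset $S$ of $\{0,\dots,\ell\}\times\{0,1\}$, define

$$F(S)=p\big((1_{[(i,1)\in S]})_i\big)\;q\big((1_{[(i,0)\notin S]})_i\big).$$

By Lemma 1(a), $F$ is a stable weight on $2L$ bits. It is also $R$-smooth. We call $\{(i,0),(i,1)\}$ slot $i$.

For $\sigma\in\{0,1\}^\ell$, let $S_\sigma=\{(i,\sigma_i):1\le i\le\ell\}$. The elements outside $S_\sigma$ are $o_{-1}=(0,0)$, $o_0=(0,1)$, and $o_i=(i,1-\sigma_i)$ for $i\ge1$. Put

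$$a_i(\sigma)=F(S_\sigma\cup\{o_i\}),\qquad -1\le i\le\ell .$$

Then $a_{-1}(\sigma)=w(0\sigma)$ and $a_0(\sigma)=w(1\sigma)$. For $i\ge1$, $a_i$ does not depend on $\sigma_i$, since slot $i$ is full. For a prefix $\tau$, let $A_i(\tau)$ be the sum of $a_i(\sigma)$ over all extensions $\sigma$ of $\tau$.

Set $h_{-1}=1/W_0$ and $h_0=-1/W_1$. For $k=1,\dots,\ell$ in turn, define a function $h_k$ of the first $k$ bits of $\sigma$ by

$$\sum_{i=-1}^k h_i(\tau)A_i(\tau)=0,\qquad \tau\in\{0,1\}^k. \tag{1}$$

This identity also holds for $k=0$.

Fix $k\ge1$ and $\tau\in\{0,1\}^{k-1}$, and write $A=A_k(\tau0)=A_k(\tau1)$. Adding (1) for $\tau0$ and $\tau1$, and subtracting (1) for $\tau$, gives

$$h_k(\tau0)=-h_k(\tau1). \tag{2}$$

To bound $h_k$, take the generating polynomial of $F$. For $1\le i<k$, differentiate with respect to the variable of $(i,\tau_i)$. For $i>k$, identify the two variables of slot $i$, differentiate once, and set the variable to zero. The remaining variables belong to $o_{-1},\dots,o_{k-1},(k,0),(k,1)$. By Lemma 1, the Hessian $\mathcal M$ of this polynomial at the origin has at most one positive eigenvalue. Its diagonal is zero, and its other entries are

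$$\mathcal M_{o_i,(k,b)}=A_i(\tau b),\qquad \mathcal M_{(k,0),(k,1)}=A,\qquad \mathcal M_{o_i,o_j}=c_{ij}(\tau).$$

Here $c_{ij}(\tau)$ is the sum over $\sigma_{k+1},\dots,\sigma_\ell$ of $F((S_\sigma\setminus\text{slot }k)\cup\{o_i,o_j\})$, where $\sigma$ begins with $\tau$.

Consider the vectors

$$\mathbf v=(h_{-1},\dots,h_{k-1},h_k(\tau1),h_k(\tau0)),\qquad \mathbf u=(0,\dots,0,1,1).$$

By (1), the last two coordinates of $\mathcal M\mathbf v$ vanish. Thus $\mathbf u^{T}\mathcal M\mathbf v=0$, while $\mathbf u^T\mathcal M\mathbf u=2A>0$. Since $\mathcal M$ is not positive definite on any plane, $\mathbf v^T\mathcal M\mathbf v\le0$. By (1) and (2), this says that

$$A\,h_k(\tau0)^2+A\,h_k(\tau1)^2\le-2\sum_{-1\le i<j<k}h_i(\tau)h_j(\tau)c_{ij}(\tau).$$

Now sum over $\tau$. If $j\ge1$, flipping $\tau_j$ changes the sign of $h_j$ and leaves $h_i$ and $c_{ij}$ unchanged. Only the term $(i,j)=(-1,0)$ survives, so

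$$\sum_\sigma h_k^2a_k\le\frac{2}{W_0W_1}\sum_\tau c_{-1,0}(\tau)\le\frac{R^2W}{2W_0W_1}.$$

For the last step, note that each set counted here has slot $0$ full and slot $k$ empty. It is at distance two from four sets that have one element in every slot, and each such set arises once. Since $h_{-1}^2W_0+h_0^2W_1=W/(W_0W_1)$, we obtain

$$\sum_\sigma\sum_{i=-1}^\ell h_i^2a_i\le\frac{LR^2W}{W_0W_1}. \tag{3}$$

Put $g_{-1}(\sigma)=g(0\sigma)$ and $g_0(\sigma)=g(1\sigma)$. For $i\ge1$, let $g_i(\sigma)$ be $g(0\sigma)$ with $\sigma_i$ replaced by $0$. Using first (2), and then (1) with $k=\ell$, we have

$$m_0-m_1=\sum_\sigma\sum_i h_ia_ig_i=\sum_\sigma\sum_i h_ia_i(g_i-g_{-1}).$$

As $a_i(\sigma)\le R^2w(0\sigma)$, we have $\sum_\sigma\sum_i a_i(g_i-g_{-1})^2\le R^2\mathcal E(g)$. The Cauchy–Schwarz inequality and (3) give the first claim.

Finally, $W\mathbb V_\pi\{g\}$ equals the left side of the first claim plus the two conditional variances, weighted by $W_0$ and $W_1$. Fixing a bit preserves stability and smoothness, and the sums $\mathcal E$ for the two half-cubes add up to at most $\mathcal E(g)$. The second claim follows by induction on $L$. □

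We next express spins in terms of bits. Take a loopless multigraph on the $n$ vertices, with $m\ge1$ edges and edge weights $\varepsilon_e\in[0,1/2]$, and define

$$\Phi(s)=\prod_{e=uv}(1+\varepsilon_e\,s_u\cdot s_v).$$

Write

$$s_v=(\rho_v\cos\theta_v,\ \rho_v\sin\theta_v,\ \zeta_v),\qquad \zeta_v=2t_v-1,\qquad \rho_v=2\sqrt{t_v(1-t_v)}.$$

For a uniform spin, $\theta_v$ is a uniform angle. Independently, $t_v$ is uniform on $[0,1]$ if $N=3$, and $t_v=1/2$ if $N=2$. We write $\mathbb E_0$ for expectation over independent uniform spins.

Each end of each edge carries two bits, so there are $L=4m$ bits in all. For an end at $v$, set

$$\psi_v(10)=t_v,\quad \psi_v(01)=1-t_v,\quad \psi_v(11)=\tfrac12\rho_ve^{i\theta_v},\quad \psi_v(00)=\tfrac12\rho_ve^{-i\theta_v}.$$

Let $q_e$ be the weight on the four bits of $e$ that has generating polynomial

$$(1+\varepsilon_e)(xx'+yy')+(1-\varepsilon_e)(xy'+yx')+2\varepsilon_e(xy+x'y'), \tag{4}$$

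where $x,y$ belong to one end and $x',y'$ to the other. At a vertex $v$ of degree $k$, let $\alpha_v$ count the first bits equal to $1$, and let $\beta_v$ count the second bits equal to $1$. Define

$$p_v=1_{[\alpha_v+\beta_v=k]}\times\begin{cases}2^{-k},&N=2,\\ \alpha_v!\,\beta_v!/(k+1)!,&N=3.\end{cases}$$

**LEMMA 4.** *The weights $p=\prod_vp_v$ and $q=\prod_eq_e$ are stable, and $\sum_\sigma p(\sigma)q(\sigma)=\mathbb E_0\Phi$.*

PROOF. The Hessian of (4) has eigenvalues $2+2\varepsilon_e$, $0$, $-4\varepsilon_e$ and $2\varepsilon_e-2$, so $q_e$ is stable. Up to a constant factor, the generating polynomial of $p_v$ is

$$e_k(x_1,\dots,x_k,y_1,\dots,y_k)\quad(N=2),\qquad \sum_{\alpha=0}^k \frac{e_\alpha(x)\,e_{k-\alpha}(y)}{\binom k\alpha}\quad(N=3).$$

The first is a multiple of the polarization of $x^k$ in $2k$ variables. The second is the polarization of $(x+y)^k$ in both $x$ and $y$. Both are stable.

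For $e=uv$, direct expansion gives

$$\sum_{b,b'\in\{0,1\}^2}q_e(b,b')\psi_u(b)\psi_v(b')=1+\varepsilon_e\zeta_u\zeta_v+\varepsilon_e\rho_u\rho_v\cos(\theta_u-\theta_v)=1+\varepsilon_e\,s_u\cdot s_v. \tag{5}$$

The product of $\psi_v$ over the ends at $v$ has phase $(\alpha_v+\beta_v-k)\theta_v$. When $\alpha_v+\beta_v=k$, it equals $t_v^{\alpha_v}(1-t_v)^{\beta_v}$. Its mean is therefore $p_v$. Multiply (5) over all edges and take $\mathbb E_0$. □

The use of zero-free polynomials for these interactions goes back to the Lee–Yang theorems of Asano (1970) and Suzuki and Fisher (1971). The next lemma shows that smoothing is cheap here, because the right side of (5) is bounded away from zero.

**LEMMA 5.** *For the weights of Lemma 4 and $\delta=1/(108m)$, we have $\sum_\sigma\tilde p\tilde q\le e\sum_\sigma pq$.*

PROOF. The smoothing kernel is symmetric and factors over the bits. Hence $\sum\tilde p\tilde q=\sum p\prod_e q_e^*$, where $q_e^*$ is $q_e$ smoothed twice. The weight $q_e^*-q_e$ is nonnegative, and its total mass is

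$$(4+4\varepsilon_e)\big((1+\delta)^8-1\big)\le54\delta .$$

Since $|\psi_v|\le1$, replacing $q_e$ by $q^*_e$ changes the left side of (5) by at most $54\delta$ in modulus. The right side of (5) is at least $1/2$. Multiplying over the edges and taking $\mathbb E_0$ as before gives $\sum\tilde p\tilde q\le(1+108\delta)^m\,\mathbb E_0\Phi\le e\,\mathbb E_0\Phi$. □

The last property is crude, but holds for all couplings. From here on we assume that $n$ exceeds a suitable absolute constant. This can be arranged by adding uncoupled spins. Let $T$ be a spanning tree of the complete graph with maximal total coupling, and let $H_T$ be the part of $H_J$ that comes from the edges of $T$.

**LEMMA 6.** *For all $J\ge0$, we have $H_T\le H_J\le n^3H_T$ and*

$$Z(J/2)\le\mathbb E_0e^{-H_T/2}\le n^{4n}Z(J).$$

*Consequently, $\mu_J\{H_J>x\}\le n^{4n}e^{-x/2}$.*

PROOF. Every edge on the tree path from $u$ to $v$ has coupling at least $J_{uv}$. By the Cauchy–Schwarz inequality, the pair $uv$ contributes at most $nH_T$ to $H_J$. This gives the first claim.

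By integrating out leaves, $\mathbb E_0e^{-cH_T}=\prod_{uv\in T}\varphi(cJ_{uv})$, where $\varphi(\kappa)=\mathbb E_0e^{-\kappa(1-s_1\cdot s_2)}$. For $N=2$ and $N=3$, respectively,

$$\varphi(\kappa)=\frac1\pi\int_0^\pi e^{-\kappa(1-\cos\theta)}\,d\theta,\qquad \varphi(\kappa)=\frac{1-e^{-2\kappa}}{2\kappa}.$$

In both cases $\varphi(\kappa)$ lies between two positive constant multiples of $(1+\kappa)^{-(N-1)/2}$. Thus $\varphi(\kappa/2)\le n^4\varphi(n^3\kappa)$, and

$$\mathbb E_0e^{-H_T/2}\le n^{4n}\,\mathbb E_0e^{-n^3H_T}\le n^{4n}Z(J).$$

The tail bound is Markov's inequality for $e^{H_J/2}$, whose mean under $\mu_J$ is $Z(J/2)/Z(J)$. □

## Random variate generation

We give three generators, each of which calls the previous one. They produce bits, spins with density proportional to $\Phi$, and spins with distribution $\mu_J$.

**LEMMA 7.** *The distribution $\pi$ of Lemma 3 can be sampled exactly with an expected number of operations and evaluations of $w$ that is polynomial in $L$ and $R$.*

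PROOF. Consider the chain that picks $i$ uniformly and moves from $\sigma$ to $\sigma^i$ with probability $\frac12\min(1,w(\sigma^i)/w(\sigma))$. This probability is at least $1/(2R^2)$. The chain is lazy and reversible, and its Dirichlet form is at least $\mathcal E(g)/(4LR^2W)$. By Lemma 3, its spectral gap $\gamma$ is at least $1/(4L^3R^6)$.

Let $\pi_k$ be the law of the chain after $k$ steps from the zero string. The standard spectral bound is $|\pi_k/\pi-1|\le e^{-\gamma k}/\min\pi$, and $\min\pi\ge(2R^2)^{-L}$. With $k=\lceil4L^4R^6\log(4R^2)\rceil$, we get $\pi_k\le(1+2^{-L})\pi$, and so $(1-2^{-L})\pi_k\le\pi$. The following method is therefore exact.

```
generate a uniform [0,1] random variate U.
if U > 2^(-L) then run the chain for k steps and return its state
              else tabulate π and π_k, and return a variate
                   with law 2^L (π − (1 − 2^(-L)) π_k).
```

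The second branch costs $O(kL2^L)$ and has probability $2^{-L}$. □

Correcting a rapidly mixing chain by a rare exhaustive computation is a known device (see Göbel, Liu, Manurangsi and Pappik, 2024).

Now take $p,q,\delta$ as in Lemmas 4 and 5. The weights $\tilde p$ and $\tilde q$ factor over vertices and edges, and each $\tilde q_e$ is a sum of 16 terms. At a vertex of degree $k$, $\tilde p_v$ is an explicit linear combination of the coefficients of

$$(\delta+x)^{\alpha_v}(1+\delta x)^{k-\alpha_v}(\delta+y)^{\beta_v}(1+\delta y)^{k-\beta_v}.$$

So Lemma 7 applies to $\tilde p\tilde q$, with expected time polynomial in $n$ and $m$.

Call an edge *active* if its ends carry $11$ and $00$, and direct it from the former to the latter. If $p(\sigma)q(\sigma)>0$, the active edges are balanced: at each vertex, as many enter as leave. This flow plays the role of the Bessel variate.

```
0. repeat generate σ with law proportional to p̃ q̃, and U uniform on [0,1]
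   until U p̃(σ) q̃(σ) ≤ p(σ) q(σ).
1. for all v: t_v ← beta(α_v + 1, β_v + 1) if N = 3, and t_v ← 1/2 if N = 2.
   compute ρ_v and ζ_v.
2. at each vertex, match the entering active edges to the leaving ones
   uniformly at random. This splits the active edges into closed trails.
   color each trail red or blue by a fair coin.
   let 2 r_v and 2 b_v be the red and blue degrees of v.
3. for all v: B_v ← beta(r_v + 1/2, b_v + 1/2),
              ξ_v ← ρ_v √B_v,  η_v ← ρ_v √(1 − B_v).
4. for all e = uv: C_e ← 1 + ε_e ζ_u ζ_v,  P_e ← ε_e ξ_u ξ_v,  Q_e ← ε_e η_u η_v.
   color each inactive edge red with probability P_e/C_e, blue with
   probability Q_e/C_e, and otherwise leave it uncolored.
5. give each component of the red graph a random sign S, and each
   component of the blue graph a random sign S' (isolated vertices count).
6. return s_v = (S_v ξ_v, S'_v η_v, ζ_v) for all v.
```

Step 4 is legitimate because $C_e-P_e-Q_e\ge1-\varepsilon_e$ by the Cauchy–Schwarz inequality. The beta variates can be formed from sums of squared normals. Step 2 uses the familiar loop expansion of spin models (see Wolff, 2010). Step 4 is a two-color version of the coupling of even subgraphs with random clusters (Grimmett and Janson, 2009; Lupu and Werner, 2016).

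**LEMMA 8.** *The output has density proportional to $\Phi$. The expected time is polynomial in $n$ and $m$.*

PROOF. By Lemmas 2 and 5, step 0 takes at most $e$ iterations on average, and yields $\sigma$ with law proportional to $pq$. This gives the time bound. We now follow the unnormalized joint density, which we call the weight, through the other steps. The reference measure for $t$ is its law under $\mathbb E_0$. The reference measure for each $B_v$ is the beta $(1/2,1/2)$ law, which is the law of $\cos^2\theta_v$.

After step 1, a pair $(\sigma,t)$ with balanced flow has weight $q(\sigma)\prod|\psi_v|$, where the product is over all ends. Sum over the bits of the inactive edges. Then $t$, the active set $\mathcal A$, and any balanced orientation of $\mathcal A$ have joint weight

$$w_0=\prod_{e\notin\mathcal A}C_e\prod_{e=uv\in\mathcal A}\frac{\varepsilon_e\rho_u\rho_v}{2}.$$

Let $2d_v$ be the degree of $v$ in $\mathcal A$. A *pairing* splits the active ends at each vertex into pairs, and thereby splits $\mathcal A$ into closed trails. A balanced orientation together with the matchings of step 2 is the same thing as a pairing with a direction on each trail. Each such object has weight $w_0/\prod_vd_v!$. A trail has two directions and two colors, so each pairing with colored trails has this same weight.

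A given red-blue coloring of $\mathcal A$ with even degrees arises from $\prod_v(2r_v-1)!!\,(2b_v-1)!!$ pairings. Also, $|\mathcal A|=\sum_vd_v$, and

$$\frac{(2r-1)!!\,(2b-1)!!}{2^{r+b}(r+b)!}=\mathbb E_0\{\cos^{2r}\theta_v\,\sin^{2b}\theta_v\}.$$

This is exactly the constant that normalizes the density $B^r(1-B)^b$ of step 3 with respect to the reference measure. After step 3, therefore, $t$, $B$ and the coloring have weight

$$\prod_{e\text{ uncolored}}C_e\prod_{e\text{ red}}P_e\prod_{e\text{ blue}}Q_e,$$

where the red and blue sets range over all disjoint pairs of subgraphs with even degrees.

Let $\mathcal R$ and $\mathcal B$ be the red and blue sets after step 4. Every choice of an even subgraph of $\mathcal R$ and an even subgraph of $\mathcal B$ as the earlier coloring contributes the same weight,

$$\prod_{e\notin\mathcal R\cup\mathcal B}(C_e-P_e-Q_e)\prod_{e\in\mathcal R}P_e\prod_{e\in\mathcal B}Q_e .$$

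If $\mathcal R$ has $c$ components, it has $2^{|\mathcal R|-n+c}$ even subgraphs, and each sign vector that is constant on its components has probability $2^{-c}$. For any sign vector $S$, the number of even subgraphs times the probability of $S$ is thus $2^{-n}\prod_{uv\in\mathcal R}(1+S_uS_v)$. The same holds for $\mathcal B$ and $S'$. Summing over $\mathcal R$ and $\mathcal B$, we find that $(t,B,S,S')$ has weight

$$4^{-n}\prod_{e=uv}\big(C_e+P_eS_uS_v+Q_eS'_uS'_v\big)=4^{-n}\Phi(s).$$

Under the reference measures and uniform signs, the spins of step 6 are independent and uniform. □

**THEOREM 2.** *For $N\in\{2,3\}$ and $J\ge0$, the distribution $\mu_J$ can be sampled exactly in expected time polynomial in $n$ and $1+\max J_{uv}$.*

PROOF. Put $K=\lceil1+\sum_{u<v}J_{uv}^2\rceil$. Join each pair $uv$ by $K$ parallel edges of weight $J_{uv}/K\le1/2$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,

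$$1\le\frac{\exp\big(\sum_{u<v}J_{uv}\,s_u\cdot s_v\big)}{\Phi(s)}\le e .$$

Rejection from the generator of Lemma 8 thus takes at most $e$ iterations on average. □

## The uniformly fast algorithm

We now prove Theorem 1. Let $\Omega=\{s:H_J(s)\le n^2\}$ and $\omega=\mu_J(\Omega^c)$. We need a generator for $\mu_J$ conditioned on $\Omega$, a generator for $\mu_J$ conditioned on $\Omega^c$, and a coin with success probability $\omega$ to choose between them. All constants implied by $O(\cdot)$ are absolute.

We begin with $\Omega$. The idea is to cap the couplings, and then to correct the small, nearly Gaussian fluctuations of the strongly coupled spins. Put

$$J'_{uv}=\min(J_{uv},n^{31}).$$

Call a pair *strong* if $J_{uv}\ge n^{10}$, and *weak* otherwise. Choose a root in each component of the graph of strong pairs, and let $r(v)$ be the root for $v$. Let $\mathcal U$ be the set on which $s_v\cdot s_{r(v)}>0$ for all $v$. On $\mathcal U$, use as coordinates the root spins $x$ and the vectors $y_v\in\mathbb R^{N-1}$ given by

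$$s_v=O_{r(v)}\Big(y_v,\sqrt{1-|y_v|^2}\Big).$$

Here $O_r$ is a reflection, determined by $s_r$, that takes the last coordinate vector to $s_r$. At a root, $y_v=0$. The vector $y$ collects the other $y_v$.

Define

$$G_J(y)=\frac12\sum_{uv\text{ strong}}J_{uv}|y_u-y_v|^2=\frac12y^T\Lambda y,\qquad V_J(x,y)=H_J-G_J+\frac12\sum_v\log(1-|y_v|^2).$$

Define $G_{J'}$, $\Lambda'$ and $V_{J'}$ in the same way. On $\mathcal U$, the density of $\mu_J$ in the coordinates $(x,y)$ is proportional to $e^{-G_J-V_J}$, and $G_J\le H_J$. The same holds for $J'$. If $H_J\le n^2$ or $H_{J'}\le n^2$, the Cauchy–Schwarz inequality along a strong path gives $|s_v-s_{r(v)}|^2\le2n^{-7}$, so that $s\in\mathcal U$.

**LEMMA 9.** *Suppose that $G_J(y)\le n^2$ and $|y-y'|\le n^{-13}$. Then $(x,y)$ and $(x,y')$ are coordinates of points of $\mathcal U$ for every $x$, and both*

$$(H_J-G_J)(x,y)-(H_{J'}-G_{J'})(x,y')\quad\text{and}\quad V_J(x,y)-V_{J'}(x,y')$$

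*are at most $1$ in absolute value.*

PROOF. The path argument gives $|y_v|^2\le2n^{-7}$, and hence $|y'_v|^2=O(n^{-7})$. The logarithmic terms are therefore $O(n^{-6})$. Moreover,

$$G_{J'}(y')\le2G_J(y)+2G_{J'}(y'-y)\le2n^2+n^{31}\cdot n\cdot n^{-26}=O(n^6).$$

A strong pair contributes

$$\frac{J_{uv}}2\Big(\sqrt{1-|y_u|^2}-\sqrt{1-|y_v|^2}\Big)^2=O(n^{-7})\,J_{uv}|y_u-y_v|^2$$

to $H_J-G_J$, and similarly for $J'$ and $y'$. So the strong pairs contribute $O(1/n)$ to each of the two energies being compared.

On weak pairs, $J'_{uv}=J_{uv}<n^{10}$. Each spin moves by $O(n^{-13})$ when $y$ is replaced by $y'$. The weak contributions thus differ by $O(n^{2+10-13})=O(1/n)$. □

The matrices $\Lambda$ and $\Lambda'$ are positive definite, and $\Lambda'\preceq\Lambda$. Hence $\Delta=\Lambda'^{-1}-\Lambda^{-1}$ is positive semidefinite.

A diagonal entry of $\Lambda^{-1}$ is the effective resistance between a vertex and its root when the strong pairs have conductances $J_{uv}$. The unit current flow carries at most $1$ on each edge, and $1/J'_{uv}\le1/J_{uv}+n^{-31}$. Using this flow in Thomson's principle for $J'$ (see Lyons and Peres, 2016), we see that each diagonal entry of $\Delta$ is at most $\binom n2n^{-31}$. Thus

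$$\operatorname{tr}\Delta\le n^{-28}. \tag{6}$$

Let $Y$ and $\Xi$ be independent centered normal vectors with covariances $\Lambda^{-1}$ and $\Delta$. Then $Y+\Xi$ has covariance $\Lambda'^{-1}$. Let $\mathcal K(y',\cdot)$ be the conditional law of $Y$ given $Y+\Xi=y'$. It is normal, and can be sampled in expected time $O(n^3)$.

```
repeat
    generate s' with distribution μ_{J'} (Theorem 2).
    if s' is not in 𝒰, start the next iteration.
    let (x, y') be the coordinates of s'.
    generate y with law 𝒦(y', ·), and U uniform on [0,1].
until (x, y) is a point of Ω, |y − y'| ≤ n^(-13),
      and log U ≤ V_{J'}(x, y') − V_J(x, y) − 1.
return the spins with coordinates (x, y).
```

**LEMMA 10.** *The output has distribution $\mu_J(\cdot\mid\Omega)$. The expected number of iterations is $O(1)$.*

PROOF. The joint law of $(Y,Y+\Xi)$ can be factored in two ways, so

$$e^{-G_{J'}(y')}\,dy'\;\mathcal K(y',dy)\ \propto\ e^{-G_J(y)}\,dy\;\mathbb P\{y+\Xi\in dy'\}.$$

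Suppose that $(x,y)\in\Omega$ and $|y-y'|\le n^{-13}$. By Lemma 9, $(x,y')$ is then automatically a point of $\mathcal U$, and $e^{V_{J'}-V_J-1}\in[e^{-2},1]$. The accepted triples $(x,y,y')$ therefore have law proportional to

$$1_\Omega\,e^{-G_J(y)-V_J(x,y)}\,dx\,dy\;1_{[|y-y'|\le n^{-13}]}\,\mathbb P\{y+\Xi\in dy'\}.$$

Integration over $y'$ produces the constant $\mathbb P\{|\Xi|\le n^{-13}\}$. This proves exactness.

By Lemma 6, $H_{J'}(s')\le n^{3/2}$ with probability $1-o(1)$. In that case $s'\in\mathcal U$ and $G_{J'}(y')\le n^{3/2}$. Given $y'$, the vectors $y$ and $y'-y$ have means $\Lambda^{-1}\Lambda'y'$ and $\Delta\Lambda'y'$, and covariances at most $\Lambda^{-1}$ and $\Delta$. Both $\Lambda^{-1}$ and $\Delta$ are at most $\Lambda'^{-1}$. Therefore

$$\mathbb E\{G_J(y)\mid y'\}\le G_{J'}(y')+n,\qquad \mathbb E\{|y-y'|^2\mid y'\}\le\big(2G_{J'}(y')+1\big)\operatorname{tr}\Delta .$$

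By (6) and Markov's inequality, with probability $1-O(n^{-1/2})$ we have both $G_J(y)\le n^2/2$ and $|y-y'|\le n^{-13}$. Lemma 9 then gives

$$H_J(x,y)\le n^2/2+n^{3/2}+1\le n^2 .$$

An iteration thus succeeds with probability at least $e^{-2}(1-o(1))$. □

Since $J'\le n^{31}$, each iteration takes expected time $n^{O(1)}$.

We turn to $\Omega^c$. The *tree law*, with density proportional to $e^{-H_T/2}$, is sampled by drawing each spin from a von Mises–Fisher law centered at its parent in $T$. Each draw takes uniformly bounded expected time, by Best and Fisher (1979) for $N=2$ and by inversion for $N=3$.

To sample $\mu_J(\cdot\mid\Omega^c)$, propose from the tree law and accept with probability

$$1_{\Omega^c}\exp\big(-H_J+H_T/2+n^2/2\big)\le1 .$$

By Lemma 6, a proposal is accepted with probability at least $\omega\,e^{n^2/2}n^{-4n}\ge\omega$. This generator is called only with probability $\omega$, so it adds at most one proposal to the expected cost.

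It remains to toss the coin. Put $M=e^{n^2/4}$, and consider the law with density proportional to $e^{-H_J}(1_\Omega+M1_{\Omega^c})$. We sample it from the tree law, accepting with probability

$$e^{-H_J+H_T/2}(1_\Omega+M1_{\Omega^c})\le1.$$

By Lemma 6, this takes at most $n^{4n}$ proposals on average. The sample falls in $\Omega^c$ with probability

$$\chi=\frac{M\omega}{1-\omega+M\omega}\le M\omega\le n^{4n}e^{-n^2/4}\le\frac14 .$$

Huber (2016) turns coins with an unknown success probability $\chi\le1/4$ into a coin with success probability $2\chi$, using a bounded expected number of tosses and operations. Solving for $\omega$, we have

$$\omega=\frac{\chi}{M-(M-1)\chi}=\frac1M\sum_{k\ge1}2^{-k}\Big(1-\frac1M\Big)^{k-1}(2\chi)^k .$$

The following procedure therefore succeeds with probability $\omega$.

```
with probability 1 − 1/M, return failure.
generate k ≥ 1 with probability 2^(-k).
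with probability 1 − (1 − 1/M)^(k−1), return failure.
toss k coins with success probability 2χ.
return success if all k succeed, and failure otherwise.
```

Its expected cost is $O(1)+n^{4n+O(1)}/M=O(1)$. This completes the proof of Theorem 1. □

## Generator for anisotropic models in a mixed field

For $N=3$, the method also covers some models in which the interactions conflict. Here the time bound does depend on the parameters. Write $s_v=(s_{v1},s_{v2},s_{v3})$.

**THEOREM 3.** *Let $|D_{uv}|\le J_{uv}$, $\kappa_v\ge0$ and $\lambda_v\in\mathbb R$. The density proportional to*

$$\exp\Big(\sum_{u<v}\big(J_{uv}(s_{u1}s_{v1}+s_{u2}s_{v2})+D_{uv}s_{u3}s_{v3}\big)+\sum_v(\kappa_vs_{v1}+\lambda_vs_{v3})\Big)$$

*can be sampled exactly in expected time polynomial in $n$ and in one plus the largest absolute value of a parameter.*

PROOF. Add a planar spin $s_0$, with $t_0=1/2$, $J_{0v}=\kappa_v$ and $D_{0v}=0$. Lemmas 4, 5 and 8 treat each vertex separately, so planar and spherical spins may be mixed. Take $K=\lceil1+\sum J_{uv}^2+\sum\lambda_v^2\rceil$.

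Join each pair by $K$ edges with $\varepsilon_e=J_{uv}/K$ and $\varepsilon'_e=D_{uv}/K$. In (4), replace the coefficients $1\pm\varepsilon_e$ by $1\pm\varepsilon_e'$. The eigenvalues become $2+2\varepsilon_e$, $\pm2\varepsilon'_e-2\varepsilon_e$ and $2\varepsilon_e-2$, so the weight is still stable. In step 4, use $C_e=1+\varepsilon_e'\zeta_u\zeta_v$. We still have $C_e-P_e-Q_e\ge1-\varepsilon_e$.

At each $v\ge1$, also attach $K$ one-ended edges with the stable polynomial $(1+\lambda_v/K)x+(1-\lambda_v/K)y$. Each represents a factor $1+\lambda_v\zeta_v/K$, and is never active or colored.

All factors are at least $1/2$, and all edge weights have mass at most $6$. The proofs of Lemmas 5 and 8 and of Theorem 2 therefore apply. Finally, rotate all spins about the third axis so that $s_0=(1,0,0)$. □

In particular, the Heisenberg ferromagnet can be sampled in a uniaxial field of varying sign, as long as the parameters are polynomially bounded. For Ising spins with such fields, approximating the normalizing constant is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).

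## The normalizing constant

Theorem 1 also gives the analog of the theorem of Jerrum and Sinclair.

**THEOREM 4.** *For $N\in\{2,3\}$, $J\ge0$ and $0<\epsilon<1$, the constant $Z(J)$ can be estimated within relative error $\epsilon$, with probability at least $3/4$, in expected time polynomial in $n$ and $1/\epsilon$, uniformly in $J$.*

PROOF. Put $k=n^5$, and let $H^{(j)}=H_T+(j/k)(H_J-H_T)$ for $0\le j\le k$. These are ferromagnetic energies. Denote their normalizing constants by $Z_j$ and the corresponding expectations by $\mathbb E^{(j)}$.

Lemma 6 and Jensen's inequality give $\mathbb E^{(j)}H^{(j)}\le8n\log n$. Also $H_J-H_T\le n^3H^{(j)}$. By Jensen's inequality again,

$$\frac{Z_{j+1}}{Z_j}=\mathbb E^{(j)}e^{-(H_J-H_T)/k}\ge e^{-8(\log n)/n}\ge\frac12 .$$

The variable being averaged lies in $[0,1]$, so its variance is at most its squared mean. Estimate each ratio from $O(k/\epsilon^2)$ independent samples, using Theorem 1. By Chebyshev's inequality, the product of the estimates is within relative error $\epsilon/3$ of $Z(J)/Z_0$ with probability at least $3/4$.

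Finally, $Z_0=\prod_{uv\in T}\varphi(J_{uv})$, which is explicit for $N=3$. For $N=2$, rescale $\theta$ by $\sqrt{1+\kappa}$ in the integral for $\varphi(\kappa)$. The integrand is then decreasing and has a fixed Gaussian majorant, and its integral is bounded below by a positive constant. A truncated Riemann sum with polynomially many points gives each factor within relative error $\epsilon/(6n)$. □
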